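\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\def\RR{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\ba{\bm{a}}
\def\bd{\bm{d}}
\def\bs{\bm{s}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\bI{\bm{I}}
\def\bM{\bm{M}}
\def\bmu{\bm{\mu}}
\def\brho{\bm{\rho}}
\def\btheta{\bm{\theta}}
\def\ones{\mathbf{1}}

\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{lemma}{Lemma}

\title{A Short Proof of the Isotonic Reduction\\ for Differentiable Sorting and Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

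\begin{abstract}
Soft sorting and ranking operators allow gradient methods to train models that
depend on order statistics. The operators of Blondel, Teboul, Berthet and
Djolonga are Euclidean or Kullback--Leibler projections onto a permutahedron.
They owe their speed to one theorem: after a sort, such a projection reduces to
isotonic optimization. The usual proofs construct a dual problem and establish
the order of an optimal solution by an exchange lemma. In this paper, we give a
direct proof of about ten lines. We evaluate the first-order condition of the
projection at two points. A swap of neighboring coordinates shows that the
residual is feasible for the isotonic problem, and the sorted vertex shows that
it is optimal. No duality theorem, multiplier or inequality description of the
permutahedron is needed. We also prove from scratch the resulting $O(n\log n)$
evaluation and $O(n)$ differentiation, and we extend the reduction to nonsmooth
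separable regularizers.
\end{abstract}

\section{Introduction}

Many learning objectives depend on the order of a list of scores. They are hard
to optimize by gradient descent, since sorted values have kinks and ranks have
jumps. \citet{blondel2020} replace both operations by \textbf{projections onto a
permutahedron}. Their main theorem (their Proposition~3) expresses these
projections through \textbf{isotonic optimization}, and their fast forward and
backward passes both follow from it. The same reduction now underlies sparse
top-$k$ operators \citep{sander2023}, distributionally robust optimization
\citep{mehta2023} and constrained attention \citep{hong2026}.

The reduction has been proved several times. \citet{negrinho2014} obtain the
Euclidean case in the setting of reflection groups, and \citet{zeng2014} and
\citet{bogdan2015} treat the closely related proximal operator of the sorted
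$\ell_1$ norm. The extension to separable Bregman divergences is due to
\citet{lim2016}. They combine the inequality description of the permutahedron
\citep{rado1952}, the fact that the projection preserves order
\citep{suehiro2012}, and Lagrange duality; see also \citet{moondra2021}.
\citet{blondel2020} give a proof in three lemmas, using Fenchel duality, the
greedy formula for the Lov\'asz extension, and a four-point inequality for
convex functions. \citet{sander2023} and \citet{mehta2023} also work through the
Fenchel dual.

In this paper, we show that the dual problem need not be derived at all. We
subtract the projection from its input and check that this \textbf{residual}
solves the isotonic problem. The only auxiliary inequality is the rearrangement
inequality, which we prove in two lines. The statements below are known, and our
contribution is the proof. We proceed as follows.
\begin{itemize}
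\item We define the two problems and recall the effect of a swap on an inner
product (\S\ref{sec:prelim}).
\item We prove the reduction for both regularizers at once, with ties allowed,
and compare the argument with earlier ones (\S\ref{sec:reduction}).
\item We recover the exact algorithm, the Jacobians and the complexity bounds,
without assuming any result on isotonic optimization (\S\ref{sec:fast}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

For a permutation $\sigma$ of $[n]$, we write
$\bx_\sigma\coloneqq(x_{\sigma_1},\dots,x_{\sigma_n})$. A vector is
\textbf{sorted} if it lies in
$\cK\coloneqq\{\bu\in\RR^n\colon u_1\ge\dots\ge u_n\}$. The
\textbf{permutahedron} of $\ba\in\RR^n$ is
$\cP(\ba)\coloneqq\conv\{\ba_\sigma\colon\sigma\text{ a permutation}\}$. Scalar
functions act on vectors coordinate by coordinate.

\paragraph{Projections.}
To each of the two regularizers $\Psi\in\{Q,E\}$ we attach two scalar functions:
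\[
\begin{array}{lll}
Q(\by)\coloneqq\tfrac12\|\by\|^2, & \phi(t)\coloneqq t, & h(t)\coloneqq\tfrac12t^2,\\[3pt]
E(\by)\coloneqq\langle\by,\log\by-\ones\rangle,\qquad & \phi(t)\coloneqq e^t,\qquad & h(t)\coloneqq e^t.
\end{array}
\]
In both cases $\phi$ is strictly increasing, $h'=\phi$ and
$\nabla\Psi=\phi^{-1}$. For $\bz,\bw\in\RR^n$, let $\ba\coloneqq\phi(\bw)$ and
\begin{equation}
P_\Psi(\bz,\bw)\coloneqq\phi^{-1}(\bmu),
\qquad\text{where}\qquad
\bmu\coloneqq\argmax_{\by\in\cP(\ba)}\ \langle\bz,\by\rangle-\Psi(\by).
\label{eq:proj}
\end{equation}
The maximizer exists and is unique, because $\cP(\ba)$ is a compact convex
subset of an open set ($\RR^n$ or $\RR^n_{>0}$) on which $\Psi$ is smooth and
strictly convex. With $\brho\coloneqq(n,\dots,1)$ and $\varepsilon>0$, the soft
sort and soft rank of \citet{blondel2020} are
\[
s_{\varepsilon\Psi}(\btheta)\coloneqq P_\Psi(\brho/\varepsilon,\btheta)
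\qquad\text{and}\qquad
r_{\varepsilon\Psi}(\btheta)\coloneqq P_\Psi(-\btheta/\varepsilon,\brho).
\]

\paragraph{Isotonic optimization.}
For $\bs,\bw\in\RR^n$, and again $\ba=\phi(\bw)$, let
\begin{equation}
\bv_\Psi(\bs,\bw)\coloneqq\argmin_{\bu\in\cK}F(\bu),
\qquad\text{where}\qquad
F(\bu)\coloneqq\sum_{i=1}^n h(s_i-u_i)+\langle\ba,\bu\rangle.
\label{eq:iso}
\end{equation}
For $Q$, the objective is $\frac12\|\bu-(\bs-\bw)\|^2$ plus a constant. For $E$,
it is $\langle e^{\bs-\bu},\ones\rangle+\langle e^{\bw},\bu\rangle$. Its gradient
is $\nabla F(\bu)=\ba-\phi(\bs-\bu)$. Strict convexity gives
$F(\bu)>F(\bv)+\langle\nabla F(\bv),\bu-\bv\rangle$ for $\bu\ne\bv$. Hence $\bv$
is the unique solution of \eqref{eq:iso} as soon as
\begin{equation}
\bv\in\cK
\qquad\text{and}\qquad
\langle\nabla F(\bv),\bu\rangle\ \ge\ 0\ \ge\ \langle\nabla F(\bv),\bv\rangle
\quad\text{for all }\bu\in\cK.
\label{eq:test}
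\end{equation}
We will exhibit such a $\bv$, so existence needs no separate argument.

\paragraph{Swaps.}
Let $T_i$ exchange coordinates $i$ and $i+1$. It maps $\cP(\ba)$ to itself, and
\begin{equation}
\langle\bu,T_i\by-\by\rangle=(u_i-u_{i+1})(y_{i+1}-y_i).
\label{eq:swap}
\end{equation}
This identity yields a classical inequality \citep{hlp1952}.

\begin{lemma}[Rearrangement inequality]
\label{lem:rearr}
If $\ba$ and $\bu$ are sorted, then $\langle\ba-\by,\bu\rangle\ge0$ for all
$\by\in\cP(\ba)$.
\end{lemma}
\begin{proof}
By linearity, we may assume that $\by$ is a permutation of $\ba$. Bubble sort
turns $\by$ into $\ba$ by swapping pairs with $y_i<y_{i+1}$, and by
\eqref{eq:swap} no such swap decreases $\langle\bu,\by\rangle$.
\end{proof}

\section{Projections as isotonic optimization}
\label{sec:reduction}

We can now state and prove the main theorem.

\begin{proposition}[Isotonic reduction]
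\label{prop:main}
Let $\Psi\in\{Q,E\}$, let $\bz\in\RR^n$ and let $\bw\in\RR^n$ be sorted. For
every permutation $\sigma$ such that $\bz_\sigma$ is sorted,
\[
P_\Psi(\bz,\bw)=\bz-\bv_\Psi(\bz_\sigma,\bw)_{\sigma^{-1}}.
\]
\end{proposition}

\begin{proof}
Both $\Psi$ and $\cP(\ba)$ are invariant under permutations, so we may assume
that $\bz=\bs$ is sorted and $\sigma$ is the identity. Take $\bmu$ from
\eqref{eq:proj} and let $\bv\coloneqq\bs-P_\Psi(\bs,\bw)$, so that
$\bmu=\phi(\bs-\bv)$. Since $\bv=\bs-\nabla\Psi(\bmu)$ is the gradient of the
objective of \eqref{eq:proj} at its maximizer,
\begin{equation}
\langle\bv,\by-\bmu\rangle\le0\qquad\text{for all }\by\in\cP(\ba).
\label{eq:vi}
\end{equation}

\emph{Take $\by=T_i\bmu$.} If $v_i<v_{i+1}$, then $s_i-v_i>s_{i+1}-v_{i+1}$, so
$\mu_i>\mu_{i+1}$. By \eqref{eq:swap}, this gives
$\langle\bv,T_i\bmu-\bmu\rangle>0$, contrary to \eqref{eq:vi}. Hence $\bv\in\cK$.

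\emph{Take $\by=\ba$.} The vector $\ba=\phi(\bw)$ is sorted, so
Lemma~\ref{lem:rearr} and \eqref{eq:vi} give
\[
\langle\ba-\bmu,\bu\rangle\ \ge\ 0\ \ge\ \langle\ba-\bmu,\bv\rangle
\qquad\text{for all }\bu\in\cK.
\]
As $\ba-\bmu=\nabla F(\bv)$, this is \eqref{eq:test}. Therefore
$\bv=\bv_\Psi(\bs,\bw)$.
\end{proof}

\paragraph{Relation to earlier proofs.}
The closest argument is that of \citet[Lemmas~4--6]{blondel2020}, which also
rests on the residual being ordered like the input. There, the residual is first
identified with the solution of a dual problem, which takes the formula for the
conjugate of a sum and the primal--dual relation. Its order is then found by
comparing values of the dual objective, which takes the four-point inequality.
Our proof needs neither step. It reads the order off the equation
$\bmu=\phi(\bs-\bv)$: an ascent of $\bv$ forces a descent of $\bmu$, whereas
$\bmu$ maximizes $\langle\bv,\cdot\rangle$. Moreover, because we start from the
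projection, we never have to prove that a candidate point lies in $\cP(\ba)$. We
therefore also avoid the inequality description used by \citet{lim2016}.

For $Q$ alone, the shortest earlier route we know applies Moreau's decomposition
and then argues as for the sorted $\ell_1$ norm \citep{zeng2014,bogdan2015}. Once
that decomposition is granted, its length is comparable to ours, but it does not
cover $E$. Swap arguments themselves are standard. They give order preservation
in \citet{suehiro2012}, and \citet[Theorem~2.10]{gozlan2015} test the residual of
a Euclidean projection against transpositions within a facet. What we add is
that the two test points $T_i\bmu$ and $\ba$ already give the whole theorem.

\paragraph{Other regularizers.}
The proof holds word for word for any continuous, strictly increasing
$\phi\colon\RR\to\RR$, with $h'=\phi$ and $\nabla\Psi=\phi^{-1}$. The appendix of
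\citet{blondel2020} also allows separable strongly convex regularizers that are
not smooth. The next statement covers these. Here $\Psi^*$ is the convex
conjugate of $\Psi$.

\begin{proposition}[Nonsmooth regularizers]
\label{prop:general}
Let $\Psi(\by)=\sum_i\psi(y_i)$, where $\psi\colon\RR\to\RR\cup\{\infty\}$ is
closed, convex, and strictly convex on its domain. Let $\ba$ be sorted, with mean
$\bar a$ in the interior of $\dom\psi$. Let $\bmu$ maximize
$\langle\bz,\cdot\rangle-\Psi$ over $\cP(\ba)$, and let $\bs=\bz_\sigma$ be
sorted. Then $F(\bu)\coloneqq\Psi^*(\bs-\bu)+\langle\ba,\bu\rangle$ attains its
minimum over $\cK$, and every minimizer $\bv$ satisfies
$\bmu_\sigma=\nabla\Psi^*(\bs-\bv)$.
\end{proposition}

The proof, in \S\ref{app:general}, uses the same two test points with
subgradients in place of gradients. The condition on $\bar a$ excludes only
trivial problems: when it fails, $\Psi$ is infinite on
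$\cP(\ba)\setminus\{\bar a\ones\}$.

\section{Computing and differentiating the projections}
\label{sec:fast}

We turn to the algorithmic consequences of Proposition~\ref{prop:main}, for
$\Psi\in\{Q,E\}$. Arithmetic operations, comparisons, $\exp$ and $\log$ have unit
cost.

\paragraph{Computation.}
For an interval $B\subseteq[n]$, let $\gamma(B)$ be the root of the strictly
increasing function $t\mapsto\sum_{i\in B}\bigl(a_i-\phi(s_i-t)\bigr)$. For $Q$
and $E$ respectively,
\begin{equation}
\gamma(B)=\frac1{|B|}\sum_{i\in B}(s_i-w_i)
\qquad\text{and}\qquad
\gamma(B)=\log\sum_{i\in B}e^{s_i}-\log\sum_{i\in B}e^{w_i}.
\label{eq:gamma}
\end{equation}
The pool adjacent violators (PAV) algorithm \citep[see][]{best2000} starts from
the partition of $[n]$ into singleton blocks. While some block $A$ and its right
neighbor $B$ satisfy $\gamma(A)<\gamma(B)$, it merges them. It returns the vector
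equal to $\gamma(B)$ on each final block $B$.

\begin{lemma}[Correctness and cost of PAV]
\label{lem:pav}
For all $\bs,\bw\in\RR^n$, PAV returns $\bv_\Psi(\bs,\bw)$. It can be run in
$O(n)$ time and space.
\end{lemma}

We prove this in \S\ref{app:pav} by checking \eqref{eq:test} once more. The
gradient $\nabla F$ starts at zero and each merge moves some of its mass to the
left, so its inner product with a sorted vector stays nonnegative. This is a form
of the dual feasibility of PAV studied by \citet{best1990}.

\paragraph{Derivatives of the isotonic solution.}
Fix $(\bs,\bw)$ and partition $[n]$ into the level sets of $\bv_\Psi(\bs,\bw)$,
which are intervals. For $\bx\in\RR^n$, define the block diagonal matrix
\[
[\bM(\bx)]_{ij}\coloneqq
\begin{cases}
\phi'(x_j)\big/\sum_{k\in B}\phi'(x_k) & \text{if $i$ and $j$ lie in the same level set $B$},\\
0 & \text{otherwise}.
\end{cases}
\]
Each row of the block $B$ is uniform for $Q$, and is the softmax of
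$(x_j)_{j\in B}$ for $E$.

\begin{lemma}[Isotonic Jacobians]
\label{lem:jac}
For every $\bw$, the map $\bv_\Psi(\cdot,\bw)$ is differentiable almost
everywhere, and so is $\bv_\Psi(\bs,\cdot)$ for every $\bs$. Wherever the
respective derivative exists,
\[
\frac{\partial\bv_\Psi(\bs,\bw)}{\partial\bs}=\bM(\bs)
\qquad\text{and}\qquad
\frac{\partial\bv_\Psi(\bs,\bw)}{\partial\bw}=-\bM(\bw).
\]
\end{lemma}

The block form is due to \citet{djolonga2017} for $Q$ and to
\citet[Lemma~2]{blondel2020} for $E$. The proof in \S\ref{app:jac} derives it
without assuming that the level sets are locally constant.

\paragraph{Derivatives of the projections.}
For a matrix $\bm J$ and a permutation $\pi$, let
$[\bm J_\pi]_{ij}\coloneqq J_{\pi_i\pi_j}$. The following is Proposition~4 of
\citet{blondel2020}, with its differentiability hypothesis made explicit.

\begin{proposition}[Projection Jacobians]
\label{prop:jac}
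Let $\bw$ and $\bs=\bz_\sigma$ be sorted. If $\bv_\Psi(\cdot,\bw)$ is
differentiable at $\bs$, then
\[
\frac{\partial P_\Psi(\bz,\bw)}{\partial\bz}=\bigl(\bI-\bM(\bs)\bigr)_{\sigma^{-1}}.
\]
If $\bw$ has no ties and $\bv_\Psi(\bs,\cdot)$ is differentiable at $\bw$, then
$\partial P_\Psi(\bz,\bw)/\partial\bw$ is the linear map
$\bx\mapsto(\bM(\bw)\bx)_{\sigma^{-1}}$.
\end{proposition}

See \S\ref{app:projjac} for the proof, which allows ties in $\bz$.

\paragraph{Cost of soft sorting and ranking.}
Permuting $\bw$ does not change $P_\Psi(\bz,\bw)$. By Proposition~\ref{prop:main}
and Lemma~\ref{lem:pav}, one sort and one run of PAV therefore evaluate
$s_{\varepsilon\Psi}(\btheta)$ or $r_{\varepsilon\Psi}(\btheta)$
\textbf{exactly}, in $O(n\log n)$ time and $O(n)$ space. Away from ties, sorting
$\btheta$ is locally a fixed permutation, and permutations preserve null sets.
Lemma~\ref{lem:jac} and Proposition~\ref{prop:jac} thus give the Jacobians of
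both operators at almost every $\btheta$. A product with $\bM$ takes one weighted
average per block, and a product with $\bM^\top$ takes one sum per block, which
is then spread according to the weights. After the forward pass, multiplying by
either Jacobian or its transpose thus takes $O(n)$ time and space.

\section{Conclusion}

We proved the isotonic reduction by evaluating the first-order condition of the
projection at a swapped copy of the solution and at the sorted vertex. The
argument treats the Euclidean and entropic cases together and requires no
assumption on ties. The same optimality test certifies PAV. This gives an
elementary and self-contained proof that soft sorting and ranking can be
evaluated in $O(n\log n)$ time and differentiated in $O(n)$ time.

\appendix
\section{Proofs}

This appendix proves the extension and the consequences of
Proposition~\ref{prop:main}. The proof of that proposition uses none of it.

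\subsection{Proof of Proposition~\ref{prop:general} (Nonsmooth regularizers)}
\label{app:general}

We use two textbook facts about a closed proper convex function $\Psi$
\citep[Theorems~27.4, 23.5 and~25.1]{rockafellar1970}.
\begin{enumerate}
\item[(a)] If $\bmu$ maximizes $\langle\bs,\cdot\rangle-\Psi$ over a polytope
that meets the interior of $\dom\Psi$, then some $\bv\in\bs-\partial\Psi(\bmu)$
satisfies $\langle\bv,\by-\bmu\rangle\le0$ for all $\by$ in the polytope.
\item[(b)] If $\bmu$ is the only maximizer of $\langle\bx,\cdot\rangle-\Psi$ over
$\RR^n$, then $\Psi^*$ is differentiable at $\bx$, with gradient $\bmu$.
\end{enumerate}
By symmetry, assume $\bz=\bs$ and $\sigma$ is the identity. The point
$\bar a\ones$ is the average of the permutations of $\ba$, so it lies in
$\cP(\ba)$. By (a), there is a $\bv$ that satisfies \eqref{eq:vi} and has
$s_i-v_i\in\partial\psi(\mu_i)$ for all $i$. Among such vectors, choose one with
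the fewest inversions, that is, pairs $i<j$ with $v_i<v_j$.

\paragraph{Feasibility.}
Suppose $v_i<v_{i+1}$. Then $s_i-v_i>s_{i+1}-v_{i+1}$, so $\mu_i\ge\mu_{i+1}$ by
monotonicity of $\partial\psi$. Taking $\by=T_i\bmu$ in \eqref{eq:vi} forces
$\mu_i=\mu_{i+1}$. The interval $\partial\psi(\mu_i)$ therefore contains
$[s_{i+1}-v_{i+1},\,s_i-v_i]$, and hence both $s_i-v_{i+1}$ and $s_{i+1}-v_i$.
Thus $T_i\bv$ meets the subgradient condition. It also satisfies \eqref{eq:vi},
since $T_i$ fixes $\bmu$ and preserves $\cP(\ba)$. It has one inversion fewer
than $\bv$, a contradiction. Hence $\bv\in\cK$.

\paragraph{Optimality.}
For $\bu\in\cK$, the definition of $\Psi^*$ and Lemma~\ref{lem:rearr} give
\[
F(\bu)\ \ge\ \langle\bs-\bu,\bmu\rangle-\Psi(\bmu)+\langle\ba,\bu\rangle
\ \ge\ \langle\bs,\bmu\rangle-\Psi(\bmu).
\]
At $\bu=\bv$, the first inequality is tight because
$\bs-\bv\in\partial\Psi(\bmu)$, and the second is tight by \eqref{eq:vi} with
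$\by=\ba$. So $\bv$ minimizes $F$ over $\cK$, and every minimizer $\bu$ makes the
first inequality tight. For such a $\bu$, the point $\bmu$ maximizes
$\langle\bs-\bu,\cdot\rangle-\Psi$ over $\RR^n$, uniquely by strict convexity.
By (b), $\bmu=\nabla\Psi^*(\bs-\bu)$. \qed

\paragraph{Remark.}
\citet[Lemma~6]{blondel2020} phrase the general case for the polytope defined by
$\sum_{i\in S}y_i\le g(|S|)$ for all $S\subseteq[n]$, with equality for $S=[n]$,
where $g$ is concave and $g(0)=0$. Our proof applies to it directly. This
polytope is invariant under permutations and contains the sorted vector with
entries $a_i\coloneqq g(i)-g(i-1)$. It also satisfies Lemma~\ref{lem:rearr},
since summation by parts gives
\[
\langle\ba-\by,\bu\rangle
=\sum_{k<n}(u_k-u_{k+1})\Bigl(g(k)-\sum_{i\le k}y_i\Bigr)\ge0 .
\]
We used no other property of the polytope $\cP(\ba)$.

\subsection{Proof of Lemma~\ref{lem:pav} (Correctness and cost of PAV)}
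\label{app:pav}

\paragraph{Correctness.}
At any stage, let $\bv$ be the vector equal to $\gamma(B)$ on each current block
$B$. By the definition of $\gamma$, the entries of $\nabla F(\bv)$ sum to zero on
each block. Fix $\bu\in\cK$. We claim that $\langle\nabla F(\bv),\bu\rangle\ge0$
throughout. This holds at the start, when $\nabla F(\bv)=\mathbf 0$.

Suppose $A$ is merged with its right neighbor $B$. The increasing function
defining $\gamma(A\cup B)$ is negative at $\gamma(A)$ and positive at
$\gamma(B)$, so $\gamma(A)<\gamma(A\cup B)<\gamma(B)$. The change $\bd$ in
$\nabla F(\bv)$ is therefore positive on $A$, negative on $B$ and zero elsewhere,
and its entries sum to zero. Hence
\[
\langle\bd,\bu\rangle=\sum_{i\in A\cup B}d_i\,(u_i-u_{\max A})\ge0,
\]
which proves the claim. At termination $\bv$ is sorted, and
$\langle\nabla F(\bv),\bv\rangle=0$ because $\bv$ is constant on blocks. Thus
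\eqref{eq:test} holds.

\paragraph{Cost.}
Push the singletons on a stack from left to right. After each push, merge the top
two blocks for as long as they violate the order. Store with each block $B$ its
endpoints and the sums $\sum_{i\in B}\phi(s_i)$ and $\sum_{i\in B}\phi(w_i)$. By
\eqref{eq:gamma}, each comparison and each merge then takes constant time. There
are $n$ pushes and at most $n-1$ merges, each followed by at most one comparison.
\qed

\subsection{Proof of Lemma~\ref{lem:jac} (Isotonic Jacobians)}
\label{app:jac}

\paragraph{Differentiability.}
The partition returned by PAV depends only on the signs of the finitely many
smooth functions $\gamma(A)-\gamma(B)$, where $A$ and $B$ are disjoint adjacent
intervals. For $i\in A$, such a function is strictly monotone in $s_i$ and in
$w_i$, by \eqref{eq:gamma}. By Fubini's theorem, its zero set is null in $\bs$
for each fixed $\bw$, and null in $\bw$ for each fixed $\bs$. Outside these zero
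sets the partition is locally constant, so $\bv_\Psi$ is smooth.

\paragraph{Formulas.}
Move $(\bs,\bw)$ along a line with velocity $(\dot\bs,\dot\bw)$, and suppose that
$\bv=\bv_\Psi(\bs,\bw)$ has a derivative $\dot\bv$ along this line at the point
considered. Let $B$ be a level set of $\bv$ at that point. If $i,i+1\in B$, the
nonnegative function $v_i-v_{i+1}$ vanishes there, so its derivative vanishes
too. Thus $\dot\bv$ is constant on $B$.

By continuity, the strict gaps between $B$ and its neighbors persist nearby on
the line. So $B$ remains a union of final PAV blocks, and the equation
\begin{equation}
\sum_{j\in B}\phi(s_j-v_j)=\sum_{j\in B}\phi(w_j)
\label{eq:balance}
\end{equation}
continues to hold. Differentiating it gives, for $i\in B$,
\[
\dot v_i\sum_{j\in B}\phi'(s_j-v_j)
=\sum_{j\in B}\phi'(s_j-v_j)\,\dot s_j-\sum_{j\in B}\phi'(w_j)\,\dot w_j .
\]
This says $\dot\bv=\bM(\bs)\dot\bs-\bM(\bw)\dot\bw$. Indeed, for $Q$ we have
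$\phi'=1$. For $E$, the factor $e^{-v_j}$ is constant on $B$ and cancels in the
coefficients of $\dot\bs$, while \eqref{eq:balance} turns the denominator in the
coefficients of $\dot\bw$ into $\sum_{j\in B}e^{w_j}$. \qed

\subsection{Proof of Proposition~\ref{prop:jac} (Projection Jacobians)}
\label{app:projjac}

For $\bz'$ close to $\bz$, every permutation that sorts $\bz'$ also sorts $\bz$.
By Proposition~\ref{prop:main}, $P_\Psi(\bz',\bw)$ then equals one of the
finitely many values
\[
G_\tau(\bz')\coloneqq\bz'-\bv_\Psi(\bz'_\tau,\bw)_{\tau^{-1}},
\qquad\text{where }\bz_\tau=\bs.
\]
At $\bz$, each $G_\tau$ has the value $P_\Psi(\bz,\bw)$ and, by
Lemma~\ref{lem:jac}, the Jacobian $\bI-\bM(\bs)_{\tau^{-1}}$. The $(i,j)$ entry
of $\bM(\bs)_{\tau^{-1}}$ is $\phi'(z_j)/\sum_{k\in C}\phi'(z_k)$ if $i$ and $j$
lie in the same level set $C$ of $\bz-P_\Psi(\bz,\bw)$, and is zero otherwise.
This does not depend on $\tau$. All the $G_\tau$ thus have the same first-order
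expansion at $\bz$, and $P_\Psi(\cdot,\bw)$ shares it.

If $\bw$ has no ties, it stays sorted under small perturbations. The second claim
then follows by differentiating the identity of Proposition~\ref{prop:main} in
$\bw$ and applying Lemma~\ref{lem:jac}. \qed

\end{document}
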